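\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{\bfseries What Local Subgraph Frequencies Miss:\\ Hidden Location Families in Network-linked Regression}
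\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local subgraph frequencies are natural covariates in regression for network-linked data. We ask whether, taken together, they span everything that the network reveals about a node. They need not, and we characterize what is missing for every bounded graphon. A centered identifiable function of the latent position is uncorrelated with all local subgraph frequencies if and only if the graphon can be written as a location family with that function as its score. No smoothness or rank condition is imposed.

The sample mean of such a function is asymptotically independent of the graph, even when each of its terms can be consistently estimated. In latent space models of dimension $d$ with any continuous, strictly monotone link, the missing functions form a space of dimension at most $d(d-1)/2$. This bound is attained, and pairwise interactions recover the missing space. For general graphons no such repair is possible: we exhibit one with a continuum of distinguishable node types in which every local subgraph frequency is constant.
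\end{abstract}

\section{Introduction}
A simple way to describe a node's place in a network is to count the edges, paths, triangles and other small subgraphs that contain it. Li, Chakraborty and Lunde \cite{LCL} develop an assumption-lean theory of linear regression on these counts under a sparse graphon model. Their local subgraph frequency counts every copy of a motif through the node, whichever position the node occupies in it. Their main target $\beta^*$ is the coefficient of the best linear approximation of the response by the noiseless frequencies.

An assumption-lean analysis accepts that any particular list of motifs gives only an approximation. One might still expect that a long enough list captures any effect of network position, as a series regression does. This expectation matters for interpretation. If the network coefficients vanish for every list of motifs, is the network useless for predicting the response?

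The answer is no, already in a standard model. Take a mixed membership block model with three communities, a common connection probability within communities, and a smaller common one between them. Let the membership vector $z$ be Dirichlet with distinct parameters $\alpha_1,\alpha_2,\alpha_3>2$, and let
\begin{equation}\label{eq:intro}
Y=(\alpha_1-1)\frac{z_2-z_3}{z_1}+(\alpha_2-1)\frac{z_3-z_1}{z_2}+(\alpha_3-1)\frac{z_1-z_2}{z_3}.
\end{equation}
This response is determined by the densities of short paths starting at the node. Nevertheless, it is uncorrelated with the local frequency of every motif, of every size.

The reason is a symmetry. Rotating the plane of the simplex about its center changes the distribution of $z$ but no connection probability, and \eqref{eq:intro} is the score of this rotation. Our main theorem says that this is the only mechanism. From the vanishing correlations alone, for an arbitrary bounded measurable graphon, we construct a latent coordinate whose translations leave the network unchanged. Table~\ref{tab:summary} summarizes how much is missed in several models.

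\begin{table}[ht]
\centering\small
\caption{Identifiable Effects Missed by All Local Subgraph Frequencies}\label{tab:summary}
\begin{tabular}{lcc}
\toprule
Model & Dimension missed & Recovered by interactions\\
\midrule
Block models (Example \ref{ex:sbm}) & $0$ & not needed\\
Mixed membership, $K$ groups (Example \ref{ex:mm}) & $(K-1)(K-2)/2$ & yes\\
Latent space, dimension $d$ (Theorem \ref{thm:latent}) & at most $d(d-1)/2$ & yes\\
General graphon (Proposition \ref{prop:total}) & possibly infinite & not always\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}
Limit theory for global subgraph frequencies in sparse graphons goes back to Bickel, Chen and Levina \cite{BCLev}. Maugis \cite{Maugis} treats counts with a fixed root. Li and Lunde \cite{LL} carry the regression theory of \cite{LCL} over to responses generated through the network. These papers study inference for given covariates, whereas our question concerns the span of all of them.

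The closest results on completeness concern rooted densities, in which the position of the node is fixed. Lov\'asz and Szegedy \cite{LS} prove that these determine a latent position up to measure-preserving automorphisms of the graphon. Sogan and Rebafka \cite{SR} study their use for identifying latent positions. We show that the cost of pooling over roots is governed by a different kind of symmetry, one that preserves the kernel and moves the measure. Such symmetries are a familiar source of nonidentifiability in random dot product graphs \cite{RD}. It is also classical that the score of a group action is uncorrelated with invariant statistics. Our contribution is the converse.

Borgs, Chayes and Lov\'asz \cite{BCL} show that graphons with equal subgraph densities agree up to relabeling. A local subgraph frequency is proportional to the derivative of a subgraph density with respect to the node distribution, so our characterization is a first-order counterpart of their theorem. There is also a finite analogue. Two vertices are pseudosimilar if deleting either leaves the same graph up to isomorphism, although no automorphism relates them. Godsil and Kocay \cite{GK} show that every such pair comes from an automorphism of a larger graph. Finally, Bhattacharya, Chatterjee and Janson \cite{BCJ} call a graphon $R$-regular if the local frequency of the motif $R$ is constant; this is the degenerate case of their limit theorem.

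\subsection{Our Contribution and Organization}
Section~\ref{sec:setup} defines the blind space, the space of identifiable effects that local subgraph frequencies miss. Section~\ref{sec:main} characterizes this space, shows that it determines which sample means of latent features can be recovered at the $n^{1/2}$ scale, and computes it for latent space models. Section~\ref{sec:examples} gives examples, including a graphon that is $R$-regular for every $R$ without being node-transitive. Proofs are in the Supplement.

\section{Problem Setup}\label{sec:setup}
\subsection{Sparse Graphons and Local Subgraph Frequencies}
We use the model of \cite{LCL}, with the intercept as the only conventional covariate.

\begin{assumption}[Sparse Graphon]\label{ass:graphon}
The pairs $(Y_i,\xi_i)$ are i.i.d., $E(Y^2)<\infty$, and $\xi_i$ has law $\mu$ on a standard Borel space $\Omega$. The kernel $w:\Omega^2\to[0,C]$ is symmetric and measurable. Given all the pairs, the entries $A_{ij}=A_{ji}$, $1\le i<j\le n$, of the adjacency matrix $A$ are independent Bernoulli variables with means $\rho_nw(\xi_i,\xi_j)$, where $0<\rho_n\le1/C$.
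\end{assumption}

For a simple graph $R$ on $[r]=\{1,\dots,r\}$ and $v\in[r]$, define
\[
w_R=\prod_{\{a,b\}\in\mathcal E(R)}w(\xi_a,\xi_b),\qquad
T_{R,v}(x)=E(w_R\mid\xi_v=x),\qquad
Z_R=\frac1r\sum_{v=1}^rT_{R,v}.
\]
We call $T_{R,v}$ a \emph{rooted density} and $Z_R$ a \emph{local subgraph frequency}. The variable $Z_R(\xi_i)$ is the noiseless covariate used in \cite{LCL} to define
\[
\beta^*=\operatorname*{arg\,min}_\beta E(Y-\beta^\T L)^2,\qquad L=\big(1,Z_{R_1}(\xi),\dots,Z_{R_q}(\xi)\big)^\T .
\]
We allow $R$ to be disconnected or a single vertex. This adds only the constants to the span of the frequencies of connected motifs.

\subsection{Identifiable Features and the Blind Space}
Write $\|\cdot\|$ for the $L^2$ norm. Let $\cS$ and $\cI$ be the closed linear spans in $L^2(\mu)$ of all $Z_R$ and of all $T_{R,v}$, respectively. Gluing graphs at their roots multiplies rooted densities. Hence $\cI=L^2(\cG)$, where $\cG$ is the $\sigma$-field generated by the rooted densities.

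\begin{definition}[Blind Space]
Elements of $\cI$ are called \emph{identifiable}. The \emph{blind space} is $\cB=\cI\cap\cS^\perp$. The orthogonal projections of $f$ onto these spaces are denoted by $f_\cI$, $f_\cS$ and $f_\cB$.
\end{definition}

The following elementary fact justifies the first term.

\begin{proposition}[Limit of Network-Based Prediction]\label{prop:pred}
For $f\in L^2(\mu)$, we have $E\{f(\xi_1)\mid A\}=E\{f_\cI(\xi_1)\mid A\}$. If $\rho_n=n^{-o(1)}$, this converges to $f_\cI(\xi_1)$ in $L^2$.
\end{proposition}

Take $f(\xi)=E(Y\mid\xi)$. In the regime of the proposition, the best predictor of the response from the network converges to $f_\cI$. The population fit $L^\T\beta^*$ converges to $f_\cS$ as the list of motifs grows to include all graphs. The difference in mean squared error is $\|f_\cB\|^2$. In particular, if $f\in\cB$, then $\beta^*=0$ for every list with a nonsingular design.

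\section{Main Results}\label{sec:main}
\subsection{Characterization of the Blind Space}\label{sec:char}
We first make precise what it means for a graphon to be a location family. The latent position is generated from a real coordinate $\theta$ and an arbitrary mark $U$, and the kernel depends on the real coordinates only through their difference.

\begin{definition}[Location Representation]\label{def:loc}
A \emph{location representation} of $(\mu,w)$ consists of a $\sigma$-finite standard Borel measure space $\mathcal U$, a probability density $p$ on $\R\times\mathcal U$, a measurable map $\Gamma:\R\times\mathcal U\to\Omega$ and a bounded measurable function $\kappa$. For independent $(\theta,U)$ and $(\theta',U')$ with density $p$, we require that:
\begin{enumerate}
\item[(i)] $\xi=\Gamma(\theta,U)$ has law $\mu$;
\item[(ii)] $w\{\Gamma(\theta,U),\Gamma(\theta',U')\}=\kappa(\theta-\theta',U,U')$ almost surely;
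\item[(iii)] $p(\cdot,u)$ is absolutely continuous for almost every $u$, and $s=-\partial_\theta p/p$ satisfies $E\{s(\theta,U)^2\}<\infty$.
\end{enumerate}
The \emph{score} of the representation is the function $g(\xi)=E\{s(\theta,U)\mid\xi\}$.
\end{definition}

The spaces $\cS$, $\cI$ and $\cB$ make sense for signed kernels, and it will be useful to allow these.

\begin{theorem}[Blind Functions Are Location Scores]\label{thm:main}
Let $w$ be bounded, symmetric and measurable, and let $g\in\cI$. The following are equivalent.
\begin{enumerate}
\item[(a)] $E\{g(\xi)Z_R(\xi)\}=0$ for every simple graph $R$; that is, $g\in\cB$.
\item[(b)] $g$ is the score of a location representation of $(\mu,w)$.
\item[(c)] There are pairs $(\xi,\xi^\eps)$ with $\xi\sim\mu$ such that, as $\eps\to0$, the law of $\xi^\eps$ is within $o(\eps)$ of $(1+\eps g)\mu$ in total variation, and two independent copies satisfy
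\[
\pr\{w(\xi_1^\eps,\xi_2^\eps)\ne w(\xi_1,\xi_2)\}=o(\eps).
\]
\end{enumerate}
\end{theorem}

Condition (a) says that reweighting the population by $1+\eps g$ leaves each subgraph density unchanged to first order, with no uniformity over subgraphs. Condition (c) says that the reweighting is a relabeling, outside a set of probability $o(\eps)$.

The main work is to show that (a) implies (b). Subdividing the edges of motifs turns (a) into identities for the eigenfunctions of $w$. Invariant theory then produces a vector field on the latent space with $g$ as its score, and a spectral estimate shows that the field preserves $w$. The coordinate $\theta$ is time along the integral curves of this field.

\begin{remark}
The assumption $g\in\cI$ cannot be dropped. For two disjoint cliques of equal mass, the function equal to $1$ on one clique and $-1$ on the other satisfies (a) by symmetry. It fails (c), since the clique sizes change to first order.
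\end{remark}

\subsection{Inference for Averages of Network Features}\label{sec:avg}
A common route to inference with an estimated covariate is to show that $n^{-1/2}\sum_i\{\widehat Z_i-f(\xi_i)\}$ is negligible. The blind space determines when this is possible. Write $\bar f_n=n^{-1}\sum_{i=1}^nf(\xi_i)$, and let $d_W$ be the Wasserstein-1 distance.

\begin{theorem}[Recovery of Sample Means]\label{thm:avg}
Suppose that Assumption \ref{ass:graphon} holds and $f\in\cI$.
\begin{enumerate}
\item[(a)] If $f\in\cB$, then $E(\bar f_n\mid A)=0$ for every $n$, and
\[
E\,d_W\big\{\mathcal L(n^{1/2}\bar f_n\mid A),\,N(0,\|f\|^2)\big\}\to0.
\]
\item[(b)] Every statistic $\widehat m_n$ computed from $A$ satisfies $nE(\widehat m_n-\bar f_n)^2\ge\|f_\cB\|^2$. If $n^{1/2}(\widehat m_n-\bar f_n)\to0$ in probability, then $f\in\cS$.
\item[(c)] If $\rho_n=n^{-o(1)}$, then $\widehat m_n=E(\bar f_n\mid A)$ satisfies $nE(\widehat m_n-\bar f_n)^2\to\|f_\cB\|^2$.
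\end{enumerate}
\end{theorem}

Parts (a) and (b) hold at every sparsity level, and $\widehat m_n$ may use full knowledge of $\mu$, $w$ and $f$. Thus $\cB$, although defined through one family of covariates, limits every method of estimating node features from the graph.

\subsection{Latent Space Models}\label{sec:latent}
\begin{assumption}[Latent Space Model]\label{ass:latent}
We have $w(x,y)=\psi\{z(x)^\T Jz(y)\}$. Here $z:\Omega\to\R^d$ is bounded, $\Sigma=E(zz^\T)$ is nonsingular, $J$ is symmetric and nonsingular, and $\psi$ is continuous and strictly monotone.
\end{assumption}

The identity link gives generalized random dot product graphs. Other links give kernels that typically have infinite rank, such as logistic inner product models. Distance models with bounded positions are also covered, because a squared distance is a bilinear function of $(1,x,|x|^2)$ and $(1,y,|y|^2)$.

\begin{theorem}[Blind Space of a Latent Space Model]\label{thm:latent}
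Suppose that Assumption \ref{ass:latent} holds.
\begin{enumerate}
\item[(a)] The spaces $\cS$, $\cI$ and $\cB$ do not depend on $\psi$. A function $g\in\cI$ is in $\cB$ if and only if there is a matrix $M$ such that
\begin{equation}\label{eq:linear}
M^\T J+JM=0,\qquad E\{gP(z)\}=E\{\nabla P(z)^\T Mz\}\quad\text{for all polynomials }P.
\end{equation}
In particular, $\dim\cB\le d(d-1)/2$.
\item[(b)] Equality holds if $z$ has a Lebesgue density $p$ with $p^{1/2}\in C^1(\R^d)$ and
\begin{equation}\label{eq:span}
\text{the vectors }(\Sigma J)^jE(z),\ 0\le j<d,\text{ span }\R^d.
\end{equation}
In this case, $\cB=\{\nabla\log p(z)^\T Mz: M^\T J+JM=0\}$.
\item[(c)] There are at most $d(d-1)/2$ products $Z_RZ_{R'}$ that, together with $\cS$, span $\cI$.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:span} is the nonvanishing of a determinant in the first two moments of $z$. It holds, for instance, if $\operatorname{cov}(z)J$ is diagonal with distinct entries and no coordinate of $E(z)$ is zero. Among smooth latent distributions, the largest possible blind space is therefore the typical case.

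\section{Examples}\label{sec:examples}
\begin{example}[Block Models]\label{ex:sbm}
We have $\cB=\{0\}$ in every stochastic block model with finitely many blocks. The same holds in a degree-corrected block model with bounded positive degree parameters and a nonsingular block matrix with nonzero diagonal.
\end{example}

\begin{example}[Mixed Membership]\label{ex:mm}
Let $z$ be Dirichlet with distinct parameters $\alpha_1,\dots,\alpha_K>2$, and let $w=z^\T Jz'$ with $J=(a-b)I+b\mathbf 1\mathbf 1^\T$ and $a>b>0$. Every square-integrable function of $z$ is identifiable, and
\[
\cB=\Big\{\sum_{k=1}^K(\alpha_k-1)\frac{(Mz)_k}{z_k}\ :\ M^\T=-M,\ M\mathbf 1=0\Big\}.
\]
This space has dimension $(K-1)(K-2)/2$. For $K=3$, it is spanned by \eqref{eq:intro}.
\end{example}

Outside latent space models, local subgraph frequencies can miss everything. In the next example, each node has an arrival time and one of three colors. The kernel depends only on the colors and on which node arrived first, so every increasing change of time is a symmetry.

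\begin{proposition}[Complete Loss of Information]\label{prop:total}
Let $\xi=(t,a)$ be uniform on $[0,1]\times\mathbb Z_3$. Put $\sigma(0)=0$, $\sigma(1)=1$, $\sigma(2)=-1$ and
\[
w\{(t,a),(t',a')\}=1+\sgn(t'-t)\,\sigma(a'-a).
\]
Then $Z_R$ is almost surely constant for every $R$. However, for a vertex $v$ of degree three in the complete bipartite graph $K_{2,3}$,
\[
T_{K_{2,3},v}(t,a)=\frac{67-(2t-1)^4}{54}.
\]
The blind space consists of all centered square-integrable functions of $|t-1/2|$.
\end{proposition}

No function of the noiseless frequencies, linear or otherwise, has predictive value here. The degree function is constant, so the rooted stars that are also considered in \cite{LCL} do not help. A graphon is node-transitive exactly when all its rooted densities are constant \cite{LS}. The proposition shows that this criterion fails for unrooted frequencies.

\section{Discussion}
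Local subgraph frequencies span all identifiable network effects exactly when the graphon has no location representation with a nonzero identifiable score. This holds in block models and typically fails in smooth latent space models of dimension at least two. Vanishing projection parameters should be read with this in mind. Pairwise interactions remove the gap under Assumption~\ref{ass:latent}, and separating the root positions always does.

Our results describe the closed span of all motifs and give no rate of approximation by small ones. It would be useful to know how that rate deteriorates for graphons that are close to a location family.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}
\begin{center}{\LARGE\bfseries Supplementary Material}\end{center}

Section~\ref{S1} records two identities and proves Proposition~\ref{prop:pred}. Section~\ref{S2} proves the characterization of the blind space, beginning with the supporting lemmas. Sections~\ref{S3}--\ref{S5} treat sample means, latent space models and the examples.

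\section{Proofs for Section \ref{sec:setup}}\label{S1}
By the definition of $Z_R$, a function $g\in L^2(\mu)$ is orthogonal to $\cS$ if and only if
\begin{equation}\label{eq:basic}
E\Big\{w_R\sum_{v=1}^rg(\xi_v)\Big\}=0\qquad\text{for every $r$ and every simple graph $R$ on $[r]$}.
\end{equation}
Also, for a graph $G$ on $[n]$,
\begin{equation}\label{eq:lik}
\pr(A=G\mid\xi_1,\dots,\xi_n)=\prod_{\{i,j\}\in\mathcal E(G)}\rho_nw(\xi_i,\xi_j)\prod_{\{i,j\}\notin\mathcal E(G)}\{1-\rho_nw(\xi_i,\xi_j)\},
\end{equation}
which is a linear combination of the $w_R$ over simple graphs $R$ on $[n]$.

\begin{proof}[Proof of Proposition \ref{prop:pred}]
By \eqref{eq:lik}, the function $x\mapsto\pr(A=G\mid\xi_1=x)$ lies in $\cI$. This gives the first claim.

Let $R$ have $e$ edges. Average $\rho_n^{-e}\prod_{\{a,b\}\in\mathcal E(R)}A_{i_ai_b}$ over all distinct $i_1,\dots,i_r$ with $i_v=1$. Given $\xi_1$, each term has mean $T_{R,v}(\xi_1)$, and terms sharing only node $1$ are independent. The remaining pairs of terms form a fraction $O(n^{-1})$, and each term has second moment $O(\rho_n^{-e})$. The mean squared error is therefore $O(n^{-1}\rho_n^{-e})=o(1)$. Conditional expectation given $A$ does at least as well. Since it is a linear contraction, the convergence extends to all of $\cI$.
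\end{proof}

\section{Proofs for Section \ref{sec:char}}\label{S2}
\subsection{Spectral Identities}
In this subsection and the next, fix $g\in\cB$ and suppose that $|w|\le C$. Let $\lambda_k$ be the nonzero eigenvalues of the integral operator of $w$, listed with multiplicity, and let $\phi_k$ be orthonormal eigenfunctions. Then $w=\sum_k\lambda_k\phi_k\otimes\phi_k$ in $L^2$, and $\sum_k\lambda_k^2\phi_k(x)^2\le C^2$ for almost every $x$.

Up to null sets, $w$ depends on its arguments only through $\phi=(\phi_k)_k$. The same is then true of all rooted densities and of $g$. Replacing $\xi$ by $\phi(\xi)$, we assume that
\begin{equation}\label{eq:reduce}
\Omega=\Big\{x=(x_k)_k:\sum_k\lambda_k^2x_k^2\le C^2\Big\},\qquad\phi_k(x)=x_k.
\end{equation}
We return to the original space at the end of the proof. Each coordinate is bounded on $\Omega$. By a polynomial we mean a formal polynomial in finitely many coordinates.

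Put $g_{kl}=E(g\phi_k\phi_l)$. Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\sum_{k,l}\lambda_k^2g_{kl}^2\le\sum_k\lambda_k^2\|g\phi_k\|^2\le C^2\|g\|^2.
\end{equation}
Define
\[
b_k^0(x)=\sum_{l:\lambda_l\ne\lambda_k}\frac{\lambda_lg_{kl}}{\lambda_l-\lambda_k}\,x_l,\qquad
\Pi_\lambda(x,x')=\sum_{k:\lambda_k=\lambda}x_kx_k'.
\]
Nonzero eigenvalues are isolated, so each $b_k^0$ is bounded on $\Omega$ by the Cauchy--Schwarz inequality. For a polynomial $P$, write
\[
\mu(P)=E\{P(\xi)\},\qquad \nu(P)=E\Big(gP-\sum_kb_k^0\,\partial_kP\Big).
\]
Let $d_\lambda$ be the multiplicity of $\lambda$. The compact group $\cK=\prod_\lambda\mathbb O(d_\lambda)$ acts on $\Omega$, one eigenspace at a time. Integrals over compact groups are taken with respect to Haar probability measure.

The next lemma uses the device of subdividing edges, which appears in \cite{BCL}.

\begin{lemma}[Stationarity of Invariant Moments]\label{lem:inv}
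For all polynomials $P_1,\dots,P_r$,
\begin{equation}\label{eq:inv}
\int_\cK\sum_{v=1}^r\nu(P_v\circ Q)\prod_{v'\ne v}\mu(P_{v'}\circ Q)\,dQ=0.
\end{equation}
\end{lemma}

\begin{proof}
Let $h\in C^2[-C,C]$ satisfy $h(0)=h'(0)=0$. Write $h[\lambda,\lambda']$ for its divided difference, equal to $h'(\lambda)$ when $\lambda=\lambda'$. Set
\[
W_h(x,x')=\sum_k\lambda_kh(\lambda_k)x_kx_k',\qquad
\dot W_h(x,x')=\sum_{k,l}h[\lambda_k,\lambda_l]\,g_{kl}\,(\lambda_kx_k)(\lambda_lx_l').
\]
We have $|h(\lambda)|\le\|h''\|_\infty\lambda^2$ and $|h[\lambda,\lambda']|\le\|h''\|_\infty\max(|\lambda|,|\lambda'|)$. By \eqref{eq:bessel} and Cauchy--Schwarz, both series converge absolutely and are bounded on all of $\Omega^2$ by a constant times $\|h''\|_\infty$.

Consider $h(\lambda)=\lambda^m$ with $m\ge2$. Let $x,x'$ belong to the set of full measure on which $w(x,\cdot)=\sum_k\lambda_kx_k\phi_k$ in $L^2$; we allow $x=x'$. Then $W_h(x,x')$ is the density of a path from $x$ to $x'$ with $m$ interior vertices. Since $h[\lambda,\lambda']=\sum_{i+j=m-1}\lambda^i\lambda'^j$, the kernel $\dot W_h(x,x')$ is the same density with the sum of $g$ over the interior vertices inserted. Termwise integration at the vertex carrying $g$ is valid because the series for one half of the path converges in $L^2$, and that for the other half, of length at least two, converges uniformly.

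Now take a multigraph on $[r]$, with loops allowed, and attach a function $h_e$ as above to each edge $e$. Evaluate each kernel at the latent positions of the endpoints of its edge. We claim that
\begin{equation}\label{eq:multi}
E\Big\{\sum_{v=1}^rg(\xi_v)\prod_eW_{h_e}+\sum_e\dot W_{h_e}\prod_{e'\ne e}W_{h_{e'}}\Big\}=0.
\end{equation}
For monomials $h_e$, this is \eqref{eq:basic} for the subdivided graph, which is simple. The general case follows by multilinearity and uniform polynomial approximation of each $h_e''$.

Choose $h$ equal to the constant $1/\lambda$ near an eigenvalue $\lambda$, and equal to zero near $0$ and near all other eigenvalues. Then
\[
W_h=\Pi_\lambda,\qquad \dot W_h(x,x')=-\sum_{k:\lambda_k=\lambda}\{b_k^0(x)x_k'+x_kb_k^0(x')\}.
\]
By the product rule, \eqref{eq:multi} therefore says that the functional $\sum_v\mu^{\otimes(v-1)}\otimes\nu\otimes\mu^{\otimes(r-v)}$ vanishes on every product of the inner products $\Pi_\lambda(x^{(a)},x^{(b)})$, $a,b\in[r]$.

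The first fundamental theorem of invariant theory \cite{Weyl} states that every polynomial in several vectors that is invariant under the orthogonal group is a polynomial in their inner products. Applying it to each eigenspace shows that $\int_\cK\prod_vP_v(Qx^{(v)})\,dQ$ is a linear combination of the products above. Evaluating the functional on this polynomial gives \eqref{eq:inv}.
\end{proof}

\subsection{Construction of an Infinitesimal Symmetry}
Let $\mathfrak k$ be the space of block diagonal matrices with an arbitrary skew-symmetric block for each eigenvalue. For $B\in\mathfrak k$, write $L_BP=\sum_k(Bx)_k\partial_kP$.

\begin{lemma}[Integration by Parts]\label{lem:ibp}
There is $B\in\mathfrak k$ such that, with $b(x)=b^0(x)+Bx$ and $D=\sum_kb_k\partial_k$,
\begin{equation}\label{eq:ibp}
E(DF)=E(gF)
\end{equation}
for every $C^1$ function $F$ of finitely many coordinates. Each $b_k$ is bounded on $\Omega$.
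\end{lemma}

\begin{proof}
Let $V_j$ be the space of polynomials of degree at most $j$ in the coordinates belonging to the first $j$ distinct eigenvalues. The group $\cK$ acts on the dual space $V_j^*$ by $(Q\ell)(P)=\ell(P\circ Q)$, and this action factors through a compact Lie group. Fix an invariant inner product on $V_j^*$. Let $\mu_j,\nu_j$ be the restrictions of $\mu,\nu$ to $V_j$, let $\cK_j$ be the stabilizer of $\mu_j$, and put $\bar\nu_j=\int_{\cK_j}Q\nu_j\,dQ$.

We first show, by the usual slice argument for compact group actions, that $\bar\nu_j$ is tangent to the orbit $\cK\mu_j$. Lemma~\ref{lem:inv} says that
\[
\int_\cK\langle\nabla\Psi(Q\mu_j),Q\nu_j\rangle\,dQ=0
\]
for every polynomial $\Psi$ on $V_j^*$. By $C^1$ approximation, this holds for every smooth $\Psi$. Invariance of Haar measure allows us to replace $\nu_j$ by $\bar\nu_j$.

Let $\eta$ be the component of $\bar\nu_j$ normal to the orbit at $\mu_j$. It is fixed by $\cK_j$, so $Q\mu_j\mapsto Q\eta$ is a well-defined smooth normal field on the orbit. The orbit is a compact embedded manifold. Using a tubular neighborhood, choose a smooth $\Psi$ whose gradient on the orbit is this field. The last display then gives $|\eta|^2=0$. Thus there is $B_j\in\mathfrak k$ with $\bar\nu_j(P)=\mu(L_{B_j}P)$ for all $P\in V_j$.

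Next we remove the averaging. The groups $\cK_j$ decrease to the group $\cK_\infty$ of elements that preserve all moments of $\mu$, and hence $\mu$ itself. Their Haar measures converge weakly to that of $\cK_\infty$, because any limit point is supported on $\cK_\infty$ and invariant under it.

An element $Q\in\cK_\infty$ preserves both $\mu$ and $w=\sum_\lambda\lambda\Pi_\lambda$, so it preserves all rooted densities. Since $g\in\cI$, we have $g\circ Q=g$ almost surely. It follows that $Q$ commutes with the matrix $(g_{kl})$. The blocks of the matrix defining $b^0$ are scalar multiples of the blocks of $(g_{kl})$, so $b^0(Qx)=Qb^0(x)$. Consequently $\nu(P\circ Q)=\nu(P)$ for $Q\in\cK_\infty$, and
\begin{equation}\label{eq:limit}
\nu(P)=\lim_{j\to\infty}\int_{\cK_j}\nu(P\circ Q)\,dQ=\lim_{j\to\infty}\mu(L_{B_j}P).
\end{equation}

Consider the linear map sending $P$ to the functional $B\mapsto\mu(L_BP)$. Each such functional involves only finitely many blocks, so the map takes values in the algebraic direct sum of the duals of the blocks of $\mathfrak k$. By \eqref{eq:limit}, $\nu$ vanishes on the kernel of this map. It therefore factors through a linear functional on the direct sum. The algebraic dual of that direct sum is $\mathfrak k$, so a single $B\in\mathfrak k$ satisfies $\nu(P)=\mu(L_BP)$ for all $P$.

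This is \eqref{eq:ibp} for polynomials. Each $b_k$ is bounded because the blocks of $B$ are finite. Approximation in $C^1$ on compact boxes completes the proof.
\end{proof}

The kernel $w$ need not be differentiable. The next lemma gives the sense in which the field $b$ preserves it. Write $D^{(2)}$ for the sum of $D$ acting on the first and on the second argument of a kernel.

\begin{lemma}[Invariance of the Kernel]\label{lem:kill}
There are bilinear forms $w_N$, each in finitely many coordinates, such that $w_N\to w$ and $D^{(2)}w_N\to0$ in $L^2(\mu\otimes\mu)$. If $w$ has finite rank, then $w_N=w$ for large $N$.
\end{lemma}

\begin{proof}
Let $h_N(\lambda)=\min\{1,(N|\lambda|-1)_+\}$ and $w_N=\sum_\lambda\lambda h_N(\lambda)\Pi_\lambda$. The sum is finite, and $w_N\to w$ in $L^2$. The skew-symmetric blocks of $B$ contribute nothing to $D^{(2)}\Pi_\lambda$. Hence
\[
D^{(2)}w_N=-\sum_{k,l:\lambda_k\ne\lambda_l}\lambda_k\lambda_l\,h_N[\lambda_k,\lambda_l]\,g_{kl}\;\phi_k\otimes\phi_l.
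\]
For $\lambda\ne\lambda'$, put $\ell=\max(|\lambda|,|\lambda'|)$. We claim that $\ell\,|h_N[\lambda,\lambda']|\le4$. If $\ell\le4/N$, this holds because $h_N$ is $N$-Lipschitz. Otherwise, either both values of $h_N$ equal one, or $|\lambda-\lambda'|\ge\ell/2$.

Each coefficient in the display is thus at most $4|\lambda_kg_{kl}|$ in absolute value, and each is zero for large $N$. The result follows from \eqref{eq:bessel} and dominated convergence.
\end{proof}

\subsection{Proof of the Characterization}
We use the time-independent case of the superposition principle of Ambrosio and Trevisan \cite[Theorem 7.1]{AT}. It includes finite-dimensional spaces, by adding zero coordinates.

\begin{lemma}[Superposition Principle]\label{lem:super}
Let $\varpi$ be a Borel probability measure on $\R^{\mathbb N}$, and let $c=(c_k)_k$ be a Borel vector field with each $c_k\in L^1(\varpi)$. Suppose that $\int\sum_kc_k\partial_kF\,d\varpi=0$ for every bounded $C^1$ function $F$ of finitely many coordinates with bounded gradient. Then there is a random continuous path $(X_t)_{0\le t\le1}$ with $X_t\sim\varpi$ for every $t$. Almost surely, its coordinates are absolutely continuous and satisfy $\dot X_t=c(X_t)$ for almost every $t$.
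\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{(a) implies (b).} The field $b$ need not preserve $\mu$. In the spirit of Smirnov \cite{Smirnov}, we add a coordinate to make it divergence-free. Let $\varpi=\mu\otimes\mathrm{Unif}[0,2]$ and $\omega(y)=\min(y,2-y)$. On $\Omega\times[0,2]$, put
\[
c(x,y)=\big(\omega'(y)\,b(x),\ \omega(y)\,g(x)\big),
\]
with $\omega'(1)=0$, and let $c$ vanish elsewhere. By \eqref{eq:ibp} and $\omega(0)=\omega(2)=0$,
\[
\int(\omega'DF+\omega g\,\partial_yF)\,d\varpi=\int g\,\partial_y(\omega F)\,d\varpi=0.
\]
Lemma~\ref{lem:super} provides a random path $(x_t,y_t)$, with law $\mathbb P$, whose marginals all equal $\varpi$. By continuity, it stays in the closed set $\Omega\times[0,2]$. On each connected component $I$ of the open set $\{t\in(0,1):y_t<1\}$, we have
\begin{equation}\label{eq:ode}
\dot x_t=b(x_t),\qquad\dot y_t=y_t\,g(x_t)\qquad\text{for almost every }t.
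\end{equation}

A mark $u$ consists of a path together with one such component $I$. We index a component by the first rational it contains, in a fixed enumeration, and give the marks the product of $\mathbb P$ and counting measure. Let $\chi$ be a probability density with compact support in $(0,1)$ and a smooth square root. Define
\[
p(\theta,u)=2\chi(\theta)\chi(y_\theta)\quad\text{and}\quad\Gamma(\theta,u)=x_\theta\qquad\text{for }\theta\in I.
\]
For $\theta\notin I$, set $p=0$ and let $\Gamma$ be a fixed point of $\Omega$.

Summing over the components shows that $p$ is a probability density. Under it, $\theta$, $x_\theta$ and $y_\theta$ are independent, with laws $\chi$, $\mu$ and $\chi$. This gives condition (i) of Definition~\ref{def:loc}.

At an endpoint of $I$, either $\theta\in\{0,1\}$ or $y_\theta=1$. Hence $p(\cdot,u)$ vanishes near the endpoints and is absolutely continuous on $\R$. By \eqref{eq:ode},
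\[
s=-\frac{\chi'(\theta)}{\chi(\theta)}-\frac{\chi'(y_\theta)}{\chi(y_\theta)}\,y_\theta\,g(x_\theta).
\]
By independence, $s$ is square-integrable, which gives (iii). Since $\int\chi'=0$ and $\int y\chi'(y)\,dy=-1$, we also have $E(s\mid x_\theta)=g(x_\theta)$.

To prove (ii), take two independent paths with law $\mathbb P$, and put
\[
H(t,t')=w(x_t,x'_{t'}),\qquad H_N(t,t')=w_N(x_t,x'_{t'}),\qquad \Delta_N(t,t')=(D^{(2)}w_N)(x_t,x'_{t'}).
\]
For all $t,t'$, the pair $(x_t,x'_{t'})$ has law $\mu\otimes\mu$. By Lemma~\ref{lem:kill} and Fubini's theorem, there is a subsequence along which $H_N\to H$ and $\Delta_N\to0$ in $L^2([0,1]^2)$ almost surely.

On a product $I\times I'$ of components, $H_N$ is Lipschitz and $(\partial_t+\partial_{t'})H_N=\Delta_N$, by \eqref{eq:ode}. Therefore $(\partial_t+\partial_{t'})H=0$ on this rectangle in the sense of distributions. It follows that $H$ is almost everywhere a function of $t-t'$ there. Define $\kappa(\delta,u,u')$ as the average of $H$ over the segment $\{t-t'=\delta\}$ of $I\times I'$, or as zero if the segment is empty. This function is bounded and jointly measurable, and it satisfies (ii).

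Finally, we undo the reduction \eqref{eq:reduce}. Append an independent uniform variable to the mark, and use it to draw the original $\xi$ from its conditional law given $\phi(\xi)=x_\theta$. Since $w$ and $g$ factor through $\phi$, conditions (i)--(iii) and the value of the score are unchanged.

\emph{(b) implies (c).} Put $\xi^\eps=\Gamma(\theta+\eps,U)$. The pair $(\theta+\eps,U)$ has density $p_\eps=p(\cdot-\eps,\cdot)$. The derivative $\partial_\theta p$ vanishes almost everywhere on $\{p=0\}$ and is integrable by (iii). Continuity of translation in $L^1$ gives
\[
\int|p_\eps-(1+\eps s)p|=o(\eps).
\]
Applying $\Gamma$ yields the required law of $\xi^\eps$. The same estimate shows that $p(\theta+\eps,U)=0$ with probability $o(\eps)$. Off this event, the law of the shifted pair is absolutely continuous with respect to $p$. For two independent copies, (ii) then applies both before and after the shift, and gives the same value of $w$.

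\emph{(c) implies (a).} Evaluate $w_R$ at independent copies of $\xi^\eps$. By the coupling, its mean is $E(w_R)+o(\eps)$. By the law of $\xi^\eps$, its mean is $E(w_R)+\eps E\{w_R\sum_vg(\xi_v)\}+o(\eps)$. This proves \eqref{eq:basic}.
\end{proof}

\section{Proofs for Section \ref{sec:avg}}\label{S3}
\begin{proof}[Proof of Theorem \ref{thm:avg}]
(a) Let $g\in\cB$ and $S_n=n^{-1/2}\sum_ig(\xi_i)$. Equations \eqref{eq:basic} and \eqref{eq:lik} give $E(S_n\mid A)=0$. For the limit, we may assume that $\|g\|=1$.

Fix $\eps>0$. Since $g\in\cI$ is centered, there is a centered finite linear combination $h$ of rooted densities with $\|h-g\|\le\eps$. Obtain $\dot h$ from this combination by replacing each $T_{R,v}(x)$ with
\[
E\Big\{w_R\sum_{v'\ne v}g(\xi_{v'})\,\Big|\,\xi_v=x\Big\}.
\]
The function $\dot h$ is bounded, and $E(\dot h)=-E(hg)$ by \eqref{eq:basic}. Put $H_n=n^{-1/2}\sum_ih(\xi_i)$ and $V_n=n^{-1}\sum_i\dot h(\xi_i)$.

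Apply \eqref{eq:basic} to the graphs obtained from a graph $R$ on $[n]$ by attaching rooted graphs at its vertices. By linearity, for every polynomial $\Psi$,
\[
E\big[w_R\{\Psi(H_n)S_n+\Psi'(H_n)V_n\}\big]=0.
\]
For fixed $n$ the variable $H_n$ is bounded, so this extends to $\Psi\in C^1$. Together with \eqref{eq:lik}, it gives
\[
E\{\Psi'(H_n)-H_n\Psi(H_n)\mid A\}=E\{\Psi'(H_n)(1+V_n)+(S_n-H_n)\Psi(H_n)\mid A\}.
\]
For a 1-Lipschitz test function, the solution $\Psi$ of Stein's equation satisfies $|\Psi|\le2$ and $|\Psi'|\le1$ \cite[Lemma 2.4]{CGS}. Therefore
\[
E\,d_W\{\mathcal L(H_n\mid A),N(0,1)\}\le E|1+V_n|+2E|S_n-H_n|\le3\eps+o(1).
\]
Replacing $H_n$ by $S_n$ adds at most $\eps$. Since $\eps$ was arbitrary, (a) follows.

(b) Take $g=f_\cB$ in the definition of $S_n$. By (a), $E\{n^{1/2}(\bar f_n-\widehat m_n)S_n\}=E(fg)=\|g\|^2$. The lower bound follows from Cauchy--Schwarz.

If $n^{1/2}(\widehat m_n-\bar f_n)\to0$ in probability, the bivariate central limit theorem and uniform integrability give
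\[
0=E\big[S_n\sin\{n^{1/2}(\widehat m_n-Ef)\}\big]\longrightarrow\|g\|^2\exp\{-\var(f)/2\}.
\]
Hence $g=0$.

(c) Consider the seminorm $|f|_n=[nE\{\var(\bar f_n\mid A)\}]^{1/2}$. It is at most $\|f\|$, with equality on $\cB$ by (a). It thus suffices to prove that $|Z_R|_n\to0$ for each $R$.

Let $R$ have $e$ edges, and let $\check Q$ be the average of $\rho_n^{-e}\prod_{\{a,b\}\in\mathcal E(R)}A_{i_ai_b}$ over all distinct $i_1,\dots,i_r$. Given the latent positions, two terms are independent unless they share an edge. The conditional variance of $\check Q$ is therefore $O(n^{-2}\rho_n^{-e})=o(n^{-1})$. Its conditional mean is a $U$-statistic with a bounded kernel. As in \cite{BCLev}, the Hoeffding decomposition gives
\[
\check Q=E(Z_R)+\frac rn\sum_{i=1}^n\{Z_R(\xi_i)-E(Z_R)\}+o_{L^2}(n^{-1/2}).
\]
Since $\check Q$ is a function of $A$, we conclude that $|Z_R|_n\to0$.
\end{proof}

\section{Proofs for Section \ref{sec:latent}}\label{S4}
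\begin{lemma}[Invariance under a Change of Link]\label{lem:link}
If $w$ is a bounded symmetric kernel and $\psi$ is continuous and strictly monotone, then $w$ and $\psi\circ w$ have the same spaces $\cI$, $\cB$ and $\cS$.
\end{lemma}

\begin{proof}
Extend $\psi$ from a compact interval containing the range of $w$ to a bounded continuous function on $\R$. Take $h_N(\lambda)=1-(1-\lambda^2/C^2)^N$. The kernels $W_{h_N}$ from the proof of Lemma~\ref{lem:inv} are linear combinations of path densities. Each is bounded, and they converge to $w$ in $L^2$.

Choose a polynomial $q_N$ within $1/N$ of $\psi$ on the range of $W_{h_N}$. The kernels $q_N\circ W_{h_N}$ are uniformly bounded and converge in measure to $\psi\circ w$, so their rooted densities converge in $L^2$. These rooted densities are linear combinations of rooted densities of $w$, obtained by replacing edges with bundles of internally disjoint paths. Thus $\cI(\psi\circ w)\subseteq\cI(w)$, and $\psi^{-1}$ gives the reverse inclusion.

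A location representation of one kernel gives one of the other, with the same score, on composing $\kappa$ with a bounded extension of $\psi$ or $\psi^{-1}$. By Theorem~\ref{thm:main}, the blind spaces agree. So do their orthogonal complements in $\cI$.
\end{proof}

\begin{lemma}[Behavior on Algebraic Sets]\label{lem:alg}
Suppose that $g\in L^2(\mu)$ and $M$ satisfy \eqref{eq:linear}, and write $DP=\nabla P(z)^\T Mz$. For every polynomial $P$, we have $DP=0$ almost surely on $\{P(z)=0\}$. Moreover, $\int_{\{P(z)=0\}}g\,d\mu=0$.
\end{lemma}

\begin{proof}
Since $z$ is bounded, \eqref{eq:linear} extends to $C^1$ functions. Apply it to $N^{-1}\arctan(NP)\,DP$ and let $N\to\infty$. This gives $\int_{\{P=0\}}(DP)^2\,d\mu=0$, which is the first claim.

Let $V$ be the space of polynomials of degree at most $\deg P$ that vanish almost surely on $\{P=0\}$. The operator $D$ does not raise degrees, so the first claim gives $DV\subseteq V$. Let $F$ be the sum of the squares of a basis of $V$. Then $|DF|\le C'F$ for some constant $C'$, and $\{F=0\}=\{P=0\}$ up to a null set. By dominated convergence,
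\[
\Big|\int_{\{P=0\}}g\,d\mu\Big|=\lim_{N\to\infty}|E(ge^{-NF})|\le\lim_{N\to\infty}C'E(NFe^{-NF})=0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:latent}]
(a) By Lemma~\ref{lem:link}, we may compute the three spaces for $w_0=z^\T Jz'$. This kernel has rank $d$, and its vector of eigenfunctions is an invertible linear image of $z$.

If $g\in\cB$, the field in Lemma~\ref{lem:ibp} is linear, so $DP=\nabla P(z)^\T Mz$ for some matrix $M$. Lemma~\ref{lem:kill} gives $z^\T(M^\T J+JM)z'=0$ almost surely. As $\Sigma$ is nonsingular, \eqref{eq:linear} follows.

Conversely, suppose that \eqref{eq:linear} holds. Apply it to $(w_0)_R$ in each variable and sum the results. The derivative of each edge factor is $z_a^\T(M^\T J+JM)z_b=0$, so \eqref{eq:basic} holds.

Every $g\in\cI$ is a function of the bounded vector $z$, and polynomials are dense among such functions. Thus $M$ determines $g$, and does so linearly. The matrices with $JM$ skew-symmetric form a space of dimension $d(d-1)/2$, which proves the bound.

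(b) For $w_0$, a path with $j+1$ edges rooted at an endpoint has density $z^\T J(\Sigma J)^jE(z)$. Under \eqref{eq:span}, these densities determine $z$. Hence $\cI$ contains every square-integrable function of $z$.

If $M^\T J+JM=0$, then $M$ has trace zero. Integration by parts shows that \eqref{eq:linear} holds with $g=-\nabla\log p(z)^\T Mz$. This function is square-integrable because $p^{1/2}$ is $C^1$ with compact support.

It remains to show that $g=0$ in \eqref{eq:linear} forces $M=0$. Linear and quadratic $P$ give $ME(z)=0$ and $M\Sigma+\Sigma M^\T=0$. Then $M\Sigma J=-\Sigma M^\T J=\Sigma JM$. Thus $M$ annihilates all the vectors in \eqref{eq:span}, and $M=0$.

(c) We first show that every $g\in\cB$ vanishes on the atoms of $\cG$. This $\sigma$-field is generated, up to null sets, by the rooted densities of $w_0$, which are countably many polynomials in $z$. An atom is a common level set of these polynomials. By Hilbert's basis theorem, finitely many of them suffice, and taking a sum of squares gives a single equation $P(z)=0$. The function $g$ is constant on the atom, and Lemma~\ref{lem:alg} shows that the constant is zero.

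Now let $g\in\cB$ be orthogonal to all products $Z_RZ_{R'}$ of local frequencies of $w$. Then $gZ_R\in\cB$ for every $R$. Multiplication by $g$ is continuous from $L^2$ to $L^1$, and $\cB$ is finite-dimensional, so $g\cS\subseteq\cB$. Hence $g\cI\subseteq\cB+g\cB$ is finite-dimensional. It follows that $\{g\ne0\}$ is a finite union of atoms of $\cG$, and so $g=0$.

The projections of the products onto $\cB$ therefore span $\cB$. Choosing a basis among them proves the claim.
\end{proof}

\section{Proofs for Section \ref{sec:examples}}\label{S5}
\begin{proof}[Proof of Example \ref{ex:sbm}]
A block model has finite rank, and its $\sigma$-field $\cG$ is purely atomic. The proof of Theorem~\ref{thm:latent}(c) gives $\cB=\{0\}$.

In the degree-corrected model, $z$ is a positive multiple of a standard basis vector, and $J$ is the block matrix. Let $g$ and $M$ satisfy \eqref{eq:linear}. For $k\ne l$, we have $z_kz_l=0$, so Lemma~\ref{lem:alg} gives $D(z_kz_l)=0$ almost surely. On block $k$ this reads $M_{lk}z_k^2=0$. Thus $M$ is diagonal. The diagonal entries of $M^\T J+JM=0$ then give $M=0$.
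\end{proof}

\begin{proof}[Proof of Example \ref{ex:mm}]
For the Dirichlet distribution, $E(z)$ is proportional to $\alpha$, and $\Sigma$ is proportional to $\diag(\alpha)+\alpha\alpha^\T$. Thus $\Sigma J$ is a nonzero multiple of $\diag(\alpha)$ plus a matrix whose range lies in the span of $\alpha$. The vectors in \eqref{eq:span} therefore have the same span as $\diag(\alpha)^j\alpha$, $0\le j<K$. By the Vandermonde determinant, this span is $\R^K$. As in the proof of Theorem~\ref{thm:latent}(b), all square-integrable functions of $z$ are identifiable, and $g$ determines $M$ in \eqref{eq:linear}.

Applying Lemma~\ref{lem:alg} to $\mathbf 1^\T z-1$ shows that any such $M$ satisfies $\mathbf 1^\T M=0$. Given this, $M^\T J+JM=0$ is equivalent to $M^\T=-M$.

Conversely, for a skew-symmetric $M$ with $M\mathbf 1=0$, the field $Mz$ is tangent to the affine hull of the simplex and has zero divergence there. The Dirichlet density vanishes on the boundary. Integration by parts gives \eqref{eq:linear} with $g=-\sum_k(\alpha_k-1)(Mz)_k/z_k$, which is square-integrable because $\alpha_k>2$. These matrices form a space of dimension $(K-1)(K-2)/2$.
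\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:total}]
The maps $(t,a)\mapsto(t,a+1)$ and $(t,a)\mapsto(1-t,-a)$ preserve $\mu$ and $w$. Every rooted density is therefore a function of $|t-1/2|$.

Let $g(t)$ be bounded and centered, and give $t$ the density $1+\eps g$ for small $\eps$. The order of independent arrival times remains uniformly random, so $E(w_R)$ does not depend on $\eps$. Differentiating at zero gives $E(gZ_R)=0$. Since $Z_R$ depends only on $t$, it is constant.

For $x=(t,a)$ and $x'=(t',a')$, direct integration gives
\[
E\{w(x,\xi)w(x',\xi)\}=1+(1-2|t-t'|)\,c(a-a'),\qquad c(0)=\tfrac23,\quad c(\pm1)=-\tfrac13.
\]
The rooted density of $K_{2,3}$ is the mean of the cube of this expression over $x'$. The first three moments of $c$ are $0$, $2/9$ and $2/27$. Also,
\[
\int_0^1(1-2|t-t'|)^2\,dt'=\frac13,\qquad\int_0^1(1-2|t-t'|)^3\,dt'=\frac{1-(2t-1)^4}{4}.
\]
The rooted density is thus $1+2/9+\{1-(2t-1)^4\}/54$, as stated. It determines $|t-1/2|$, so $\cI$ consists of all square-integrable functions of $|t-1/2|$. Since $\cS$ contains only the constants, the description of $\cB$ follows.
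\end{proof}

\end{document}
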